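# On the speed limit of linear switching rules for global stabilization of a switched equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Makarenkov (2018) proved that a switched equilibrium of two subsystems with a common quadratic Lyapunov function can be globally stabilized by switching across a hyperplane. We ask what the use of a hyperplane costs in speed. If such a system has a controllable linearization, a hyperplane can give any exponential rate locally, and we show that a curved threshold can give any rate globally. In contrast, in dimension $n\ge3$ the rates of all transversal hyperplanes that stabilize globally, in the sense of Filippov, are bounded in two cases. The first is that of affine subsystems with the same Hurwitz matrix. Here the bound is the spectral radius times a constant depending only on $n$ and the duty ratio. For controllable systems of this kind the bound has the exact order when $n=3$, and no bound exists when $n=2$. The second case is that of $C^3$ subsystems satisfying an explicit generic determinant condition, with $n\not\equiv2\pmod 4$. It covers a boost converter with an inductive load.

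**Keywords:** switched system, switched equilibrium, sliding mode, rate of convergence

## 1. Introduction

Building on Wicks et al. [14], Bolzern and Spinelli [4] designed a switching rule that stabilizes a switched system at a point where no subsystem is at rest. We consider this problem for

$$\dot x=f^\sigma(x),\qquad x\in\mathbb R^n,\quad \sigma\in\{-1,1\},\quad f^\pm\in C^1. \tag{1}$$

Throughout, the origin is a *switched equilibrium*, meaning that

$$\lambda f^+(0)+(1-\lambda)f^-(0)=0,\qquad 0<\lambda<1,\qquad f^+(0)\ne f^-(0).$$

Put

$$f=\lambda f^++(1-\lambda)f^-,\quad g=f^+-f^-,\quad A=f'(0),\quad b=g(0),\quad N=g'(0).$$

Suppose that a positive definite matrix $P$ and a number $\alpha>0$ satisfy

$$x^TPf(x)\le-\alpha|x|^2\quad\text{for all }x. \tag{2}$$

Then the Bolzern–Spinelli rule $\sigma(x)=-\operatorname{sign}(x^TPg(x))$ is globally stabilizing. Makarenkov [10] showed that if both fields $f^\pm-f^\pm(0)$ satisfy (2), one can use instead the linear rule

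$$\sigma(x)=-\operatorname{sign}(c^Tx) \tag{3}$$

with $c=Pb$. For affine subsystems see also Deaecto et al. [7].

Call $c$ *admissible* if $c^Tb>0$ and (3) makes the origin globally asymptotically stable with respect to all Filippov solutions. The inequality says that at the origin both fields point strictly towards the hyperplane. Every solution then ends up sliding along the hyperplane under the field $f-(c^Tf/c^Tg)g$. The linearization of this field is the restriction of $(I-bc^T/c^Tb)A$ to $c^\perp$, whose eigenvalues are the $n-1$ roots of

$$q_c(s)=c^T\operatorname{adj}(sI-A)\,b.$$

The *rate* of the rule and the best rate of a linear rule are therefore

$$\rho(c)=-\max\{\operatorname{Re}s:q_c(s)=0\},\qquad \rho^*=\sup\{\rho(c):c\text{ admissible}\}.$$

The rule of [10] can be slow. The roots of $q_c$ add up to $\operatorname{tr}A-c^TAb/c^Tb$, and $b^TPAb<0$ by (2). Hence, however $P$ is chosen,

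$$\rho(Pb)<\frac{|\operatorname{tr}A|}{n-1}. \tag{4}$$

On the other hand, if $(A,b)$ is controllable, the roots of $q_c$ can be placed at will, see Utkin [13]. This raises a question: **can a linear rule be both global and arbitrarily fast?**

For $n\ge3$ we answer it negatively in two cases. If the subsystems are affine with the same Hurwitz matrix $A$, then $\rho^*$ is at most $C(n,\lambda)$ times the spectral radius of $A$. If they are of class $C^3$ and $n\not\equiv2\pmod4$, then $\rho^*<\infty$ unless an explicit determinant vanishes. Under (2) and controllability, curved thresholds are subject to no such limit.

The closest results we know concern integrator chains and degenerate relays. Fuller [9] and Sussmann–Yang [12] showed that three or more integrators cannot be globally stabilized by relay or saturated linear feedback; see Chitour [5] for later work on critically stable plants. Anosov [2] showed that a relay around a linear plant of relative degree at least three has an unstable equilibrium. These results do not bound $\rho^*$. Under the hypothesis of [10] all solutions are bounded, and every fast hyperplane makes the origin exponentially stable. A solution that is thrown away from the origin may well come back, and we have to show that not all solutions do.

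Section 2 reduces the question to a property of one limiting hyperplane. Section 3 proves the main result, and Section 4 applies it to a boost converter. The fast rules that complement the main result are constructed in the Appendix.

## 2. The ideas of Fuller [9], Anosov [2] and Conley [6]

The Filippov solutions of the closed loop (1), (3) are the solutions of

$$\dot x=f(x)+vg(x),\qquad v\in S(y),\qquad y=c^Tx, \tag{5}$$

where $S(y)=\{1-\lambda\}$ for $y<0$, $S(y)=\{-\lambda\}$ for $y>0$, and $S(0)=[-\lambda,1-\lambda]$. With $\varphi(y)=\max\{\lambda y,(\lambda-1)y\}$ we have, almost everywhere along a solution,

$$vy=-\varphi(y),\qquad v\dot y=-\tfrac{d}{dt}\varphi(y). \tag{6}$$

If $(A,b)$ is controllable, $c\mapsto q_c$ is an isomorphism onto the polynomials of degree less than $n$. Let $c_\infty$ correspond to the polynomial $1$, so that

$$c_\infty^TA^jb=0\quad(0\le j\le n-2),\qquad c_\infty^TA^{n-1}b=1.$$

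Fast hyperplanes approach this degenerate one, which is of the kind studied by Anosov. We write $r(A)$ for the spectral radius of $A$.

**Lemma 2.1.**

1) *If $(A,b)$ is not controllable, then $\rho^*\le r(A)$.*
2) *Let $(A,b)$ be controllable and $(A_k,b_k)\to(A,b)$. Suppose that $c_k^Tb_k>0$ and that the rate of $c_k$ for $(A_k,b_k)$ tends to infinity. Then suitable positive multiples of $c_k$ converge to $c_\infty$.*

**Proof. Part 1.** An uncontrollable eigenvalue of $A$ is a root of every $q_c$.

**Part 2.** For large $k$ the polynomial $q_{c_k}$ is Hurwitz with positive leading coefficient, so a positive scaling gives $q_{c_k}(0)=1$. Its roots tend to infinity, so $q_{c_k}\to1$. The inverse of $c\mapsto q_c$ depends continuously on $(A,b)$. ∎

We use two standard facts on differential inclusions, see [3, Ch. 2] and [8, §7].

*Compactness.* Let $f_k^\pm\to f^\pm$ uniformly on a closed ball and $c_k\to c\neq0$. Solutions of the corresponding loops with values in this ball have a subsequence that converges locally uniformly to a solution of the limiting loop.

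*Kneser's theorem.* Consider a bounded upper semicontinuous inclusion with nonempty compact convex values. Its solutions on $[0,T]$ that start in a given compact connected set form a connected subset of $C([0,T])$.

Fix a norm and let $B_a=\{|x|\le a\}$. For $0<\eta<a$, an *$(\eta,a)$-excursion* is a solution with

$$|x(0)|=\sup_t|x(t)|=a$$

that is defined either on $\mathbb R$, or on some $[-T,\infty)$ with $|x(-T)|\le\eta$. The loop is *$(\eta,a)$-obstructed* if

- it has no $(\eta,a)$-excursion, and
- there is a point $x_*\in B_\eta$ from which no solution stays in $B_a$ for all $t\ge0$.

The next lemma is an elementary form of Conley's continuation of isolating neighborhoods.

**Lemma 2.2** (ideas of [6])**.** *Let the loop (5) be $(\eta,a)$-obstructed. Then:*

1) *the origin is not globally asymptotically stable;*
2) *if $f_k^\pm\to f^\pm$ uniformly on $B_a$ and $c_k\to c$, the corresponding loops are $(\eta,a)$-obstructed for all large $k$.*

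**Proof. Part 1.** Assume global asymptotic stability. Choose $\delta>0$ such that solutions starting in $B_\delta$ stay in $B_a$. There is $T$ such that every solution $[0,T]\to B_a$ meets $B_\delta$, since otherwise compactness gives a solution that does not tend to zero. Hence every solution $[0,T]\to B_a$ extends to a solution $[0,\infty)\to B_a$.

Multiply $f^\pm$ by a cutoff function equal to $1$ on $B_{2a}$. Consider the solutions of the modified loop on $[0,T]$ that start in $B_\eta$. The continuous functional $\max_{[0,T]}|x|$ vanishes on the zero solution and exceeds $a$ on the solutions starting at $x_*$. By Kneser's theorem it takes the value $a$. Extending and shifting the corresponding solution gives an excursion, a contradiction.

**Part 2.** If infinitely many of the loops had an excursion, or a solution from $x_*$ staying in $B_a$, then so would the limiting loop, by compactness. ∎

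## 3. The main result

**Theorem 3.1.** *Let $n\ge3$.*

1) *If $f^+$ and $f^-$ are affine with the same Hurwitz matrix $A$, then*
$$\rho^*\le C(n,\lambda)\,r(A).$$
2) *If, in addition, $(A,b)$ is controllable, then $\rho^*$ is uniformly bounded over all $C^1$ pairs that have a switched equilibrium at the origin and are sufficiently $C^1$-close to $f^\pm$ on the unit ball.*
3) *If $f^\pm$ are arbitrary fields of class $C^3$, $n\not\equiv2\pmod4$, and*
$$\det\big(b,\ Ab,\ \dots,\ A^{n-2}b,\ Nb\big)\ne0, \tag{7}$$
*then $\rho^*<\infty$.*

For affine subsystems with matrices $A^\pm$ we have $N=A^+-A^-$. The determinant is then a nonzero polynomial in $(A^+,A^-,b,\lambda)$, so (7) holds for almost all data.

The following theorem, proved in the Appendix, shows that the limit is caused by linearity of the threshold and that $n\ge3$ is needed. It also shows that the bound in Part 1 has the exact order for $n=3$.

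**Theorem 3.2.** *Let $(A,b)$ be controllable.*

1) *Assume (2) and let $\rho,R>0$. There is a $C^1$ function $\psi$, equal to $x^TPg(x)$ for $|x|\ge R$, such that the rule $\sigma=-\operatorname{sign}\psi$ makes the origin globally asymptotically stable and every solution is $O(e^{-\rho t})$.*
2) *Let $f^\pm$ be affine with the same Hurwitz matrix $A$. If $n=2$, then $\rho^*=\infty$. If $n=3$, then $\rho^*\ge\gamma\,r(A)$ with an absolute constant $\gamma>0$.*

The proof of Theorem 3.1 rests on four lemmas. We use repeated integration by parts in the form

$$z^{(i)}z^{(j)}=\tfrac{d}{dt}Q_{ij}+\chi_{ij}\,\big(z^{((i+j)/2)}\big)^2. \tag{8}$$

The last term is absent if $i+j$ is odd, and otherwise $\chi_{ij}=(-1)^{(i-j)/2}$. Here $Q_{ij}$ is a fixed linear combination of products $z^{(k)}z^{(l)}$ with $k+l=i+j-1$ and $k,l<\max\{i,j\}$.

The first lemma is the version of Fuller's phenomenon that we need. It concerns the chain

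$$z^{(n)}=v\in S(z),\qquad x=(z,\dot z,\dots,z^{(n-1)}). \tag{9}$$

Put $E(x)=\varphi(z)+Q_{n1}$. For even $n$, $E$ is constant along solutions by (6) and (8).

**Lemma 3.1.** *Let $n\ge3$.*

1) *If (9) has a nonzero solution bounded on $\mathbb R$, then $n\equiv2\pmod4$ and $E>0$ on that solution.*
2) *No solution of (9) starting at $(0,\dots,0,\eta)$, $\eta\ne0$, is bounded on $[0,\infty)$.*

**Proof.** Let $h=\lceil n/2\rceil\le n-1$. If $n\equiv2\pmod4$, consider only solutions with $E\le0$. We construct a continuous function $W(x)$ with $W(0)=0$ and

$$\dot W\ge (z^{(h)})^2. \tag{10}$$

For odd $n$ take $W=-\chi_{n1}E$, which gives equality in (10). For $n=2h$ with $h$ even take $W=-Q_{n0}$, which gives $\dot W=(z^{(h)})^2+\varphi(z)$. For $n=2h$ with $h$ odd,

$$E=-zz^{(n)}+\sum_{j=1}^{h-1}(-1)^{j-1}z^{(j)}z^{(n-j)}+\tfrac12(z^{(h)})^2 .$$

By (8), each of the first $h$ terms equals $(z^{(h)})^2$ plus a derivative. Thus $W=\sum_{j=0}^{h-1}(-1)^jQ_{n-j,j}$ satisfies $\dot W=(h+\frac12)(z^{(h)})^2-E$, and (10) follows.

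We also note that

$$z^{(j)}\equiv0\text{ on an interval for some }j\le n\quad\Longrightarrow\quad z\equiv0\text{ there}, \tag{11}$$

because then $v=0$, and $0\in S(z)$ only for $z=0$.

If a solution is bounded on a half-line, then $z^{(h)}$ is square integrable there by (10). By (11), every limit of its translates along the half-line is zero. Hence $x(t)\to0$ along the half-line.

**Part 1.** For a solution bounded on $\mathbb R$, the function $W$ tends to zero at both ends. So $z^{(h)}\equiv0$ by (10), and $z\equiv0$ by (11).

**Part 2.** Since $2(n-1)>n$, neither $E$ nor $W$ contains $(z^{(n-1)})^2$. Both therefore vanish at the initial point. A bounded solution would have $W\to0$, so again $z\equiv0$, contrary to $\eta\neq0$. ∎

Below, $D=d/dt$, and $p_i,q_i$ denote the coefficients of $s^i$ in polynomials $p,q$.

**Lemma 3.2.** *For $n\ge3$ there is $\varepsilon=\varepsilon(n,\lambda)\in(0,1)$ with the following property. Let $p$ be a real monic Hurwitz polynomial of degree $n$ whose roots have modulus at most $\varepsilon$. Let $q$ be a real Hurwitz polynomial of degree less than $n$, possibly constant, with $q(0)=1$ and roots of modulus at least $1/\varepsilon$. Then the loop*

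$$p(D)z\in S\big(q(D)z\big),\qquad x=(z,\dots,z^{(n-1)}), \tag{12}$$

*is $(\eta,1)$-obstructed for some $\eta\in(0,1)$.*

**Proof. Step 1.** Suppose not. Then there is a sequence of loops (12), indexed by $k$, with $p\to s^n$ and $q\to1$, none of which is $(\eta,1)$-obstructed for any $\eta$.

Fix $\eta\in(0,1)$. By Lemma 3.1 and compactness, for large $k$ no solution from $(0,\dots,0,\eta)$ stays in $B_1$, so the $k$-th loop has an $(\eta,1)$-excursion. Along a subsequence we thus obtain $(\eta_k,1)$-excursions $x_k$ with $\eta_k\to0$. Let $-T_k\ge-\infty$ be their initial times.

A further subsequence converges to a solution $x$ of (9) in $B_1$ with $|x(0)|=1$. If $T_k\to T<\infty$, then $x(-T)=0$, and extending $x$ by zero contradicts Lemma 3.1. So $x$ is defined on $\mathbb R$. By Lemma 3.1, $n=2h$ with $h\ge3$ odd, and $E(x)>0$. We shall show that $E(x)\le0$.

**Step 2.** For the $k$-th loop put

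$$E_k=\varphi(q(D)z)+\sum_{i,l}p_iq_l\,Q_{i,l+1}.$$

This is a function of $x$, and $E_k\to E$ uniformly on $B_1$. By (6) and (8),

$$\dot E_k=-\sum_{i+l\text{ odd}}p_iq_l\,\chi_{i,l+1}\big(z^{((i+l+1)/2)}\big)^2.$$

The polynomial $p$ is a product of factors $s+\beta$ and $s^2+\beta s+\beta'$ with small positive $\beta,\beta'$, and $p_{n-1}$ is the sum of the $\beta$'s. For odd $i<n-1$, every monomial in $p_i$ contains some $\beta$ and at least one more small factor. Hence $p_i=o(1)\,p_{n-1}$. In the same way $q_l=o(1)\,q_1$ for odd $l>1$.

Put $\delta_k=p_{n-1}+q_1>0$. All terms of the sum except $(i,l)=(n-1,0)$ and $(n,1)$ have coefficients $o(\delta_k)$. Since $z^{(n)}$ is uniformly bounded for solutions in $B_1$, such solutions satisfy

$$\dot E_k=-p_{n-1}(z^{(h)})^2-q_1(z^{(h+1)})^2+o(\delta_k). \tag{13}$$

**Step 3.** Fix $\eta\in(0,1)$. There is $d>0$ such that, for large $k$, the integrals of $(z_k^{(h)})^2$ and of $(z_k^{(h+1)})^2$ over $[t,t+1]$ are both at least $d$ whenever $|x_k(t)|\ge\eta$. Otherwise compactness would contradict (11), as $h+1\le n-1$. By (13), for large $k$,

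$$E_k(x_k(t+1))\le E_k(x_k(t))-\tfrac12d\,\delta_k\qquad\text{whenever }|x_k(t)|\ge\eta. \tag{14}$$

There is a last time $t_k<0$ with $|x_k(t_k)|\le\eta$. For finite $T_k$ this holds because $\eta_k\le\eta$. For infinite $T_k$ it follows from (14), since $E_k$ is bounded on $B_1$.

Apply (14) at $t_k,t_k+1,\dots$ until a time $s_k\in(0,1]$ is reached. This gives $E_k(x_k(s_k))\le\max_{B_\eta}E_k$. In the limit $E(x)\le\max_{B_\eta}E$. Letting $\eta\to0$ gives $E(x)\le0$, a contradiction. ∎

Under (7) the limiting problem is no longer the chain (9). The hyperplane $c_\infty^Tx=0$ is then quadratically tangent to $g$, and the limit is a two-valued equation.

**Lemma 3.3.** *Let $m\ge2$, $m\not\equiv1\pmod4$ and $\kappa>0$. Let $z\in W^{m,\infty}(\mathbb R)$ satisfy $z\le0$, and put $\ell=\sqrt{-2z/\kappa}$. Assume that, after modification on a null set, $|z^{(m)}|=\ell$ and the sign of $z^{(m)}$ is nondecreasing on each component of $\{z<0\}$. Then $z\equiv0$.*

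**Proof.** Write $w=z^{(m)}$ and $Z=(z,\dots,z^{(m-1)})$. Each component of $\{z<0\}$ contains at most one point where $w$ passes from $-\ell$ to $\ell$. We call such a point a *jump*.

**Step 1.** Suppose there are no jumps. Then $w$ is continuous and changes sign only at zeros of $z$. Assume $z\not\equiv0$ and let $J$ be a component of $\{Z\ne0\}$. The zeros of $z$ in $J$ are isolated.

Take $K\ge2$ consecutive zeros in $J$. Between neighboring zeros $\dot z$ takes first a negative and then a positive value. So $\dot z$ has at least $2K-3$ sign changes between the first zero and the last. Each differentiation loses at most one sign change, so $w$ has at least $2K-m-2$ there. It also has at most $K-2$, whence $K\le m$. Thus $z$ has finitely many zeros in $J$. Let $K\ge0$ now denote their number.

The vector $Z$ tends to zero at both ends of $J$. At a finite end this holds by the definition of $J$. Near an infinite end $w$ has a fixed sign and $z^{(m-1)}$ is bounded, so $\ell$ is integrable. Being uniformly continuous, $\ell$ tends to zero. Hence $z\to0$, and $Z\to0$ because $z^{(m)}$ is bounded.

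It follows that $\dot z$ has at least $2K+1$ sign changes in $J$. If a nonzero function vanishes at both ends of $J$ and has at least $\nu$ sign changes, its derivative has at least $\nu+1$. So $w$ has at least $2K+m$ sign changes in $J$. But it has at most $K$, a contradiction.

**Step 2.** In general, $w\dot z=-\frac\kappa3\frac{d}{dt}w^3$ on $\{z<0\}$ away from jumps, and $w=0$ on $\{z=0\}$. Summing over components gives, for $t_1<t_2$ that are not jumps,

$$\int_{t_1}^{t_2}w\dot z\,dt=-\frac\kappa3\,w^3\Big|_{t_1}^{t_2}+\frac{2\kappa}3\sum_{t_1<\tau<t_2}\ell(\tau)^3,$$

where $\tau$ runs over the jumps. Since $m\not\equiv1\pmod4$, formula (8) gives $w\dot z\le\frac{d}{dt}Q_{m1}$. So the bounded function $H=Q_{m1}+\frac\kappa3w^3$ satisfies

$$H(t_2)-H(t_1)\ge\frac{2\kappa}3\sum_{t_1<\tau<t_2}\ell(\tau)^3. \tag{15}$$

In particular the sum over all jumps is finite.

Let $\bar z$ be a locally uniform limit of translates $z(\cdot+t_k)$ with $|t_k|\to\infty$. On a compact interval where $\bar z<0$, the translates have no jumps for large $k$. So $\bar z$ satisfies the hypotheses of the lemma and has no jumps, and $\bar z\equiv0$ by Step 1.

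Hence $Z$, $w$ and $H$ tend to zero as $t\to\pm\infty$. By (15), $z$ itself has no jumps, and Step 1 applies. ∎

**Lemma 3.4.** *Under the assumptions of Part 3 of Theorem 3.1, with $(A,b)$ controllable, the loop (5) with $c=c_\infty$ is $(\eta,a)$-obstructed for some $0<\eta<a$.*

**Proof.** By (7), $\kappa=c_\infty^TNb\neq0$. Replacing $f^\pm(x)$ by $-f^\mp(-x)$ reflects all solutions in the origin, keeps $A$ and $b$, and changes the sign of $N$. So we may assume $\kappa>0$. Put $m=n-1$.

**Step 1: escape.** Along the trajectory of $f^-$ that starts at the origin,

$$y(0)=\dot y(0)=0,\qquad \ddot y(0)=c_\infty^T(A-\lambda N)(-\lambda b)=\lambda^2\kappa>0.$$

For small $t>0$ this trajectory lies in $\{y>0\}$, where it solves (5) and solutions are unique. So for every small $a$ there are points arbitrarily near the origin from which no solution stays in $B_a$.

It remains to show that, for small $a$, the only solution $\mathbb R\to B_a$ is zero. Indeed, if $(\eta,a)$-excursions existed for all small $\eta$, a limit of them, extended by zero if necessary, would be a nonzero solution $\mathbb R\to B_a$.

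**Step 2: coordinates.** In the coordinates $x_j=c_\infty^TA^{j-1}x$ we have $b=(0,\dots,0,1)$, $y=x_1$, and $(Ax)_j=x_{j+1}$ for $j\le m$.

Map $(\xi,w)\in\mathbb R^m\times\mathbb R$ to the point reached from $(\xi,0)$ by the flow of $g$ in time $w$. This is a local $C^3$ diffeomorphism whose derivative at the origin is the identity. Writing $X=(\xi,w)$ and $\xi_{m+1}=w$, the loop becomes

$$\dot\xi_j=\xi_{j+1}+O(|X|^2)\quad(1\le j\le m),\qquad \dot w=v+O(|X|),$$

$$y=\xi_1+\tfrac\kappa2w^2+O(|w||\xi|+|w|^3).$$

**Step 3: rescaling.** Let $\|X\|=\max_{1\le j\le m+1}|\xi_j|^{1/(2m+1-j)}$. Suppose there are nonzero solutions $X_k$ on $\mathbb R$ with $\mu_k=\sup_t\|X_k(t)\|\to0$. Shift time so that $\|X_k(0)\|\ge\mu_k/2$, and replace $\xi_j(t)$ by $\mu_k^{-(2m+1-j)}\xi_j(\mu_kt)$ for $1\le j\le m+1$. The rescaled solutions satisfy $\|X_k\|\le1$, $\|X_k(0)\|\ge\frac12$, and

$$\dot\xi_j=\xi_{j+1}+O(\mu_k),\qquad \mu_k^{m-1}\dot w=v+o(1),\qquad \mu_k^{-2m}y=\xi_1+\tfrac\kappa2w^2+O(\mu_k).$$

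Along a subsequence the components $\xi_1,\dots,\xi_m$ converge locally uniformly to $z,\dots,z^{(m-1)}$ for some $z\in W^{m,\infty}(\mathbb R)$, and $w_k\to z^{(m)}$ weak-$*$ in $L^\infty$.

Since $m\ge2$, there are numbers $M_k\to\infty$ with the following property. For every compact time interval, every $\delta>0$ and all large $k$,

$$\dot w_k\le-M_k\ \text{ where }z+\tfrac\kappa2w_k^2\ge\delta,\qquad \dot w_k\ge M_k\ \text{ where }z+\tfrac\kappa2w_k^2\le-\delta. \tag{16}$$

As $|w_k|\le1$, neither alternative can persist on an interval of fixed length. In particular $z\le0$. Put $\ell=\sqrt{-2z/\kappa}$, so that $z+\frac\kappa2w_k^2=\frac\kappa2(w_k^2-\ell^2)$.

**Step 4: the limit.** We claim that for every $t$

$$\limsup_k|w_k(t)|\le\ell(t). \tag{17}$$

Otherwise $|w_k(t)|\ge\ell(t)+2\delta$ along a subsequence, for some $\delta>0$. Take a fixed interval around $t$ on which $\ell\le\ell(t)+\delta$. By (16), $|w_k|$ grows at speed at least $M_k$ up to an end of this interval, forward in time if $w_k(t)<0$ and backward if $w_k(t)>0$. This is impossible, so (17) holds.

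By (17), $z^{(m)}=0$ almost everywhere on $\{z=0\}$. Also $z\not\equiv0$, since otherwise $X_k(0)\to0$.

Now let $J$ be a compact interval on which $z<0$. For large $k$, (16) shows that $w_k$ is strictly increasing near each of its zeros in $J$, so it has at most one. Along a subsequence there is therefore $\tau\in J$ such that $w_k$ is eventually negative on compact subsets of $J\cap\{t<\tau\}$ and eventually positive on compact subsets of $J\cap\{t>\tau\}$.

Let $t\neq\tau$ be interior to $J$, and suppose that $|w_k(t)|\le\ell(t)-2\delta$ for infinitely many $k$. Take a fixed interval around $t$ on which $w_k$ keeps its sign and $\ell\ge\ell(t)-\delta$. By (16), $|w_k|$ decreases at speed at least $M_k$ up to an end of this interval, forward in time if $t<\tau$ and backward if $t>\tau$. This is again impossible.

Together with (17), this shows that in $J$ we have $w_k\to-\ell$ before $\tau$ and $w_k\to\ell$ after $\tau$. Since $J$ is arbitrary, $z$ satisfies the hypotheses of Lemma 3.3. So $z\equiv0$, a contradiction. ∎

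**Proof of Theorem 3.1.** By Lemma 2.1 we may assume that $(A,b)$ is controllable.

**Part 1.** The loop is $\dot x=Ax+bv$. In controller coordinates it takes the form (12), with $p$ the characteristic polynomial of $A$ and $q=q_c$. If $\rho(c)>0$, we can normalize $c$ so that $q(0)=1$.

Replacing $z(t)$ by $\mu^nz(t/\mu)$ preserves this form and divides the roots of $p$ and $q$ by $\mu$. Take $\mu=r(A)/\varepsilon$. If $\rho(c)\ge\varepsilon^{-2}r(A)$, the loop is obstructed by Lemma 3.2, so $c$ is not admissible by Lemma 2.2. Thus $C(n,\lambda)=\varepsilon^{-2}$ will do.

**Part 2.** Apply the same rescaling with $q=1$ and $\mu$ large. By Lemma 3.2, the loop with normal $c_\infty$ is obstructed with respect to a norm whose ball $B_1$ lies in the original unit ball.

Suppose that a sequence of pairs converging to $f^\pm$ in $C^1$ had admissible normals $c_k$ with rates tending to infinity. By Lemma 2.1 we may assume $c_k\to c_\infty$. By Lemma 2.2, $c_k$ is then not admissible for large $k$, a contradiction.

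**Part 3.** Repeat the last paragraph for the fixed pair $f^\pm$, using Lemma 3.4. ∎

## 4. Application to a boost converter with an inductive load

Let $x_1$ be the inductor current of a boost converter, $x_2$ its capacitor voltage, and $x_3$ the current in a load with resistance $r_0$ and inductance $L_0$. With all parameters positive, the model is

$$\begin{aligned}L\dot x_1&=u_s-r_Lx_1-\sigma x_2,\\ C_0\dot x_2&=\sigma x_1-Gx_2-x_3,\\ L_0\dot x_3&=x_2-r_0x_3,\end{aligned}\qquad\sigma\in\{0,1\}.$$

Let $f^+$ correspond to $\sigma=1$ and $f^-$ to $\sigma=0$. Each $\lambda\in(0,1)$ gives one switched equilibrium $\bar x$, determined by

$$\bar x_2=r_0\bar x_3,\qquad\lambda\bar x_1=(1+Gr_0)\bar x_3,\qquad r_L\bar x_1+\lambda\bar x_2=u_s.$$

Its components are positive. The matrix $P=\operatorname{diag}(L,C_0,L_0)$ is a common Lyapunov matrix, so by [10] some plane globally stabilizes $\bar x$.

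After moving $\bar x$ to the origin we have

$$b=\Big(-\frac{\bar x_2}{L},\frac{\bar x_1}{C_0},0\Big),\qquad Nb=\Big(-\frac{b_2}{L},\frac{b_1}{C_0},0\Big),\qquad(Ab)_3=\frac{b_2}{L_0}.$$

Therefore

$$\det(b,Ab,Nb)=-\frac{b_2}{L_0}\Big(\frac{b_1^2}{C_0}+\frac{b_2^2}{L}\Big)\ne0.$$

By Theorem 3.1, $\rho^*$ is finite for all parameter values and all $\lambda\in(0,1)$.

When all circuit parameters equal $1$, the matrix $A+I$ is skew-symmetric with kernel spanned by $(1,0,\lambda)$. The vector $b$ is neither parallel nor orthogonal to this kernel, so $(A,b)$ is controllable. The controllability determinant is rational in the parameters, so it is nonzero for almost all of them. For these parameters Theorem 3.2 gives globally stabilizing curved thresholds of every rate.

## 5. Conclusions

For the systems covered by Theorem 3.1, a transversal hyperplane cannot be both globally stabilizing and arbitrarily fast. Under (2) and controllability a curved threshold can, and it need differ from the Bolzern–Spinelli threshold only in an arbitrarily small ball.

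For controllable third order affine subsystems with the same Hurwitz matrix, and fixed $\lambda$, the best linear rate is comparable to $r(A)$. This can be far above the rate of the rule of [10]. If $A$ has eigenvalues $-\delta$ and $-\delta\pm i$, that rule has rate below $3\delta/2$ by (4), whereas $\rho^*$ stays between two positive constants as $\delta\to0$.

Our upper bounds come from compactness and are not explicit. They count all Filippov solutions, including those that slide along repelling parts of the threshold. We have not proved Part 3 of Theorem 3.1 for $n=6,10,14,\dots$, where the square in (8) has the wrong sign for (15). In those dimensions our result for controllable systems is limited to Parts 1 and 2.

## 6. Appendix: construction of fast switching rules

**Proof of Theorem 3.2. Part 1.** We join a local and a global control Lyapunov function, in the spirit of Andrieu–Prieur [1].

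**Step 1.** Choose $c$ with $c^Tb=1$ and $\rho(c)>\rho$, and put $\Pi=I-bc^T$. Since $\Pi A$ is Hurwitz on $c^\perp$, there is a positive definite $Q$ with $x^TQ\Pi Ax<0$ for all nonzero $x\in c^\perp$. Put

$$P_1=\Pi^TQ\Pi+cc^T,\qquad P_s=\big((1-s)P^{-1}+sP_1^{-1}\big)^{-1},\quad 0\le s\le1.$$

Then $P_1b=c$. The inequality $d^TAP_s^{-1}d<0$ holds for all nonzero $d\perp b$ when $s=0$, by (2), and when $s=1$, by the choice of $Q$. Being affine in $s$, it holds for all $s\in[0,1]$. By compactness there is $\delta>0$ such that, for all $s$, $x$ and $d$,

$$|d-P_sx|\le\delta|x|\quad\Longrightarrow\quad|d^Tb|\ge\delta|x|\ \text{ or }\ d^TAx\le-\delta|x|^2. \tag{18}$$

**Step 2.** We may take $R$ as small as we wish. Choose a smooth function $s:[0,\infty)\to[0,1]$ equal to $1$ near $0$ and to $0$ on $[R,\infty)$. By spreading its variation over a long interval of $\log t$, we can make $\sup_t|ts'(t)|$ arbitrarily small. Then $V(x)=\frac12x^TP_{s(|x|)}x$ satisfies $|\nabla V-P_{s(|x|)}x|\le\delta|x|$.

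Put $\psi=\nabla V\cdot g$. Along solutions with $v\in S(\psi)$,

$$\dot V=\nabla V\cdot f-\varphi(\psi).$$

For $|x|\ge R$ this is negative by (2). For $0<|x|\le R$ apply (18) with $d=\nabla V$. In the first alternative $\varphi(\psi)$ is at least a positive multiple of $|x|$, while $\nabla V\cdot f=O(|x|^2)$. In the second, $\nabla V\cdot f\le-\delta|x|^2+o(|x|^2)$. These estimates are uniform in $R$, so $\dot V<0$ if $R$ is small. As $V$ is positive definite and proper, the origin is globally asymptotically stable.

**Step 3.** Since $\nabla\psi(0)=c$ and $c^Tb>0$, every solution eventually slides along $\{\psi=0\}$. There $c^Tx=o(|x|)$ and $\dot x=\Pi Ax+o(|x|)$. As $\rho<\rho(c)$, it follows that $x(t)=O(e^{-\rho t})$.

**Part 2.** Let $p$ be the characteristic polynomial of $A$.

**Step 1.** We recall Popov's argument [11]. Suppose that for some $\theta,\delta>0$

$$\operatorname{Re}\frac{(1+i\omega\theta)\,q_c(i\omega)}{p(i\omega)}\ge\delta\quad\text{for all real }\omega. \tag{19}$$

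By (6), $\int_0^Tv(y+\theta\dot y)\,dt\le\theta\varphi(y(0))$. The function $y+\theta\dot y$ is the response of $(1+\theta s)q_c/p$ to $v$, plus a term of $L^2$ norm $O(|x(0)|)$. Parseval's identity then gives

$$\delta\|v\|_{L^2(0,T)}^2\le M|x(0)|\big(1+\|v\|_{L^2(0,T)}\big)$$

with $M$ independent of $T$ and of the solution. So $v\in L^2(0,\infty)$, and its norm tends to zero with $x(0)$. Since $\dot x=Ax+bv$ with $A$ Hurwitz, the origin is globally asymptotically stable.

**Step 2.** Let $n=2$ and $\rho>0$. Take $q_c=s+\rho$ and $\theta=\rho/p_0$. The left side of (19) equals

$$\frac{\theta(p_0-\omega^2)^2+p_1(1+\theta\rho)\omega^2}{(p_0-\omega^2)^2+p_1^2\omega^2},$$

which has a positive lower bound. Hence $\rho^*=\infty$.

**Step 3.** Let $n=3$ and rescale time so that $r(A)=1$. If $p(-1)=0$, take $q_c=(s+1)^2$. After cancelling one factor, (19) follows from Step 2, and $\rho(c)=1$.

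Otherwise $p=(s+\mu)(s^2+2\zeta s+1)$ with $\mu,\zeta\in(0,1)$. Consider this family for all $(\mu,\zeta)\in[0,1]^2$. If $\operatorname{Re}s\ge0$ and $p(s)\ne0$, then $\operatorname{Re}(p'(s)/p(s))\ge0$. Moreover, the roots of $p$ on the imaginary axis are simple. So $p+p'$ has no root with $\operatorname{Re}s\ge0$. By compactness its roots satisfy $\operatorname{Re}s\le-\gamma$ for an absolute constant $\gamma\in(0,1]$.

The cubic $p+p'$ has a real root, so we can write $p+p'=(1+\theta s)q_c$ with $\theta>0$ and $c^Tb>0$. Then (19) holds with $\delta=1$, and $\rho(c)\ge\gamma$. ∎
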